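# Recovering Entropy-Regularized Barycentric Coefficients at the Parametric Rate, With Light or Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery from samples of barycentric coefficients for the entropy-regularized Wasserstein-2 cost and the Sinkhorn divergence. For subgaussian measures, Mallery, Murphy and Aeron (2025) bound the mean squared error in terms of an assumed rate for estimating entropic maps. Their bound is never better than $n^{-1/2}$, and they ask whether the faster rates in their experiments can be proved. We obtain the rate $n^{-1}$, without logarithmic factors, for all subexponential measures. No assumption on map estimation is made, the coefficients need not be unique, and the constant is polynomial in the inverse regularization. When the measure being analyzed is a barycenter with unique coefficients, a trimmed quadratic program attains the same rate given only moments of order $q>d+2$. We prove that $n^{-1}$ is minimax optimal. We also show that the heavy-tailed result depends on global minimality: for critical points of the entropic barycenter functional in dimension $d\ge3$, no finite number of moments is enough.

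## 1 INTRODUCTION

Given reference measures $\nu_1,\dots,\nu_m$, one can describe a probability measure $\mu$ by the weights for which it is their barycenter. Finding these weights is the *analysis problem* (Bonneel et al., 2016; Werenski et al., 2022). Mallery, Murphy and Aeron (2025), henceforth MMA, reduce its entropy-regularized versions to a quadratic program built from entropic maps.

Their main result on this problem is Theorem 4.2 of that paper. Suppose that the measures are $\sigma$-subgaussian and that the kernel of the program's matrix is spanned by a weight vector $\lambda_*$. Suppose also that the entropic maps can be estimated with mean squared $L^2(\mu)$ error $\theta(n)$. Then

$$\mathbb E|\hat\lambda-\lambda_*|^2\le \frac{Cm^3d\sigma^2}{\alpha_2}\max\Big\{\frac1{\sqrt n},\sqrt{\theta(n)+\theta(n)^2}\Big\},\tag{1}$$

where $\alpha_2$ is the least nonzero eigenvalue of the matrix. The errors in their experiments, including those with Gaussian references, decay roughly like $n^{-1}$. Closing this gap is their open problem (c). We prove the rate $n^{-1}$ under considerably weaker hypotheses.

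Sections 1.1–1.3 give notation, contributions and related work. Section 2 establishes the properties of barycenters that we need. Upper bounds are stated in Section 3 and lower bounds in Section 4. All proofs are in the Appendix.

### 1.1 Notation and Background

**Notation:** $|\cdot|$ is the Euclidean norm, $B_r\subset\mathbb R^d$ is the closed ball of radius $r$ about the origin, and $B_r^2=B_r\times B_r$. We write $\Delta^m$ for the probability simplex in $\mathbb R^m$ and $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment. Let

$$\mathcal E_\sigma=\Big\{\nu:\int e^{|x|/\sigma}d\nu\le2\Big\},\qquad \mathcal M_{q,\sigma}=\Big\{\nu:\int|x|^qd\nu\le\sigma^q\Big\}.$$

The $\sigma$-subgaussian measures of MMA lie in $\mathcal E_{2\sqrt d\sigma}$. Every log-concave measure lies in some $\mathcal E_\sigma$, and $\mathcal E_\sigma\subset\mathcal M_{q,q\sigma}$ for $q\ge2$.

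For $\mu,\nu\in\mathcal P_2$ and $\epsilon>0$, set

$$OT^\epsilon(\mu,\nu)=\min_{\pi}\int\tfrac12|x-y|^2d\pi+\epsilon KL(\pi\|\mu\otimes\nu),$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. The minimizer is the *entropic plan*, and $T(x)=\int y\,\pi(dy|x)$ is the *entropic map*. For $\mathcal V=\{\nu_j\}_{j=1}^m$ and $\lambda\in\Delta^m$, the two barycenter functionals are

$$F^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_{j=1}^m\lambda_jOT^\epsilon(\mu,\nu_j),$$

$$S^\epsilon_{\lambda,\mathcal V}(\mu)=F^\epsilon_{\lambda,\mathcal V}(\mu)-\tfrac12OT^\epsilon(\mu,\mu)-\tfrac12\sum_{j=1}^m\lambda_jOT^\epsilon(\nu_j,\nu_j).$$

We abbreviate them to $F$ and $S$. A *barycenter* is a minimizer over $\mathcal P_2$.

Let $\pi_j,T_j$ be the plan and map from $\mu$ to $\nu_j$. For $S$ we include the index $j=0$, with $\nu_0=\mu$. For $F$ we put $T_0=\mathrm{Id}$, and statements about $\pi_0$ are to be ignored. In both cases, for $1\le j,l\le m$, define

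$$\Psi_j=T_j-T_0,\qquad A_{jl}=\int\langle\Psi_j,\Psi_l\rangle d\mu,\qquad\Lambda=\operatorname*{arg\,min}_{\lambda\in\Delta^m}\lambda^\top A\lambda .$$

This is the quadratic program of MMA. The measure $\mu$ is a *critical point* with coefficients $\lambda_*$ if $\sum_j\lambda_{*,j}\Psi_j=0$ holds $\mu$-a.e., or equivalently if $A\lambda_*=0$.

**Definition 1.1.** A number $\alpha>0$ is a *growth constant* if
$$\lambda^\top A\lambda-\min_{\lambda'\in\Delta^m}\lambda'^\top A\lambda'\ge\alpha\operatorname{dist}(\lambda,\Lambda)^2\qquad\text{for all }\lambda\in\Delta^m.$$

A growth constant always exists. Under the hypotheses of (1), one may take $\alpha=\alpha_2/m$ (Lemma A.1).

### 1.2 Main Contributions

#### 1.2.1 Optimality Conditions in $\mathcal P_2$

Theorem 2.1 shows that barycenters are critical points for arbitrary references in $\mathcal P_2$. MMA prove this for subgaussian references. The theorem also shows that the plans from a barycenter to the references with positive weight have subgaussian conditional laws, however heavy the tails of those references are.

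#### 1.2.2 Parametric Rates for the Analysis Problem

Theorems 3.1 and 3.2 give the following mean squared errors.

| Setting | Rate from MMA | This paper |
|---|---|---|
| Bounded support | $n^{-1/2}$ | $n^{-1}$ |
| Centered, strongly log-concave references (for $F$) | $n^{-1/6}$ | $n^{-1}$ |
| Subgaussian | conditional on $\theta(n)$ | $n^{-1}$ |
| Subexponential, with any $\mu$ and any $\Lambda$ | not covered | $n^{-1}$ |
| Barycenters with $q>d+2$ moments and unique coefficients | not covered | $n^{-1}$ |

#### 1.2.3 Minimax Lower Bounds

Theorem 4.1 shows that the rate $n^{-1}$ is optimal, as is the power of $\alpha$ in Theorem 3.1. It also shows that Theorem 3.2 becomes false if barycenters are replaced by critical points.

### 1.3 Related Work

The quadratic program originates in the unregularized work of Werenski et al. (2022). It has since been developed on graphs (Gentile and Murphy, 2026) and for sliced distances (Díaz Martín and Murphy, 2026). For $F$ and $S$, we know of no earlier improvement of (1).

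The available rates $\theta(n)$ include $n^{-1}$ for bounded supports (Rigollet and Stromme, 2022) and $n^{-1/3}$ for strongly log-concave targets (Werenski et al., 2023). Gonzalez and Mena (2026) obtain $n^{-1}$ when one measure is finitely supported and the other is subgaussian. For two general subgaussian measures, Werenski et al. (2023) obtain an $L^1$ error of order $n^{-1/6}$. No improvement in $\theta$ can take (1) below $n^{-1/2}$. Related recent work treats minimax estimation of the cost and coupling density (Leung et al., 2026) and stability of plans under changes of marginals (Duan et al., 2026).

Several ideas in our proofs come from earlier work.

- Rigollet and Stromme (2022) evaluate the population density on the sample and measure the resulting marginal errors.
- Stromme (2023) bounds the second moment of that density by a covering number. Lemma C.3 is a localized bound of this kind. It uses cyclical invariance (Bernton et al., 2022) and Minty's coordinates, which were applied to entropic transport by Carlier et al. (2023) and Malamut and Sylvestre (2023).
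- Inequality (6) is the classical fact that the current across a voltage level of an electrical network is at most the injected current (Doyle and Snell, 1984).
- The kernel argument in Appendix B follows Feydy et al. (2019).
- Theorem 4.1(b) perturbs the weights of a discrete target, as in the lower bound of Pooladian et al. (2023).

## 2 ANALYTIC PROPERTIES OF BARYCENTERS IN $\mathcal P_2$

For a heavy-tailed target, the entropic potential may equal $-\infty$ away from the support of $\mu$, so the differentiability theorem of MMA is unavailable. At a minimizer, a one-sided derivative bound is enough.

**Theorem 2.1.** *Let $\mu,\nu_1,\dots,\nu_m\in\mathcal M_{2,\sigma}$, and let $\mu$ be a barycenter for $F^\epsilon_{\lambda,\mathcal V}$ or $S^\epsilon_{\lambda,\mathcal V}$. Then $\mu$ is a critical point with coefficients $\lambda$. Moreover, with $\lambda_0=1$, there are $c,C>0$ depending only on $d,\sigma,\epsilon$ such that*

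$$\int e^{c\lambda_j^2|y|^2}\pi_j(dy|x)\le e^{C(1+|x|^2)}\qquad\text{for }0\le j\le m\text{ and }\mu\text{-a.e. }x.\tag{2}$$

By Jensen's inequality, a critical point of $F$ belongs to $\mathcal E_\sigma$ or $\mathcal M_{q,\sigma}$ whenever all the references do.

## 3 SAMPLE COMPLEXITY OF THE ANALYSIS PROBLEM

**Algorithm 1 (Coefficient Recovery With Trimming Level $R\in(0,\infty]$).**

1. Draw independent samples $X_1,\dots,X_n\sim\mu$ and $Y^j_1,\dots,Y^j_n\sim\nu_j$. For $S$, this includes a second sample from $\nu_0=\mu$.
2. For each $j$, compute the entropic plan $P^j\in\mathbb R^{n\times n}$ between the two empirical measures. Put $\hat T_j(X_i)=n\sum_kP^j_{ik}Y^j_k$ and $\hat\Psi_j=\hat T_j-\hat T_0$. For $F$, take $\hat T_0=\mathrm{Id}$.
3. Let $G$ be the set of $i$ such that $|X_i|\le R$ and $n\sum_kP^j_{ik}|Y^j_k|\le R$ for every $j$.
4. Put $\hat A_{jl}=\frac1n\sum_{i\in G}\langle\hat\Psi_j(X_i),\hat\Psi_l(X_i)\rangle$. Output a minimizer $\hat\lambda$ of $\lambda^\top\hat A\lambda$ over $\Delta^m$.

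When $R=\infty$, this is the algorithm of MMA with plug-in maps, except that the maps are evaluated on the sample used to fit them.

**Theorem 3.1.** *Let $\sigma^2\ge\epsilon$, let $\mu,\nu_1,\dots,\nu_m\in\mathcal E_\sigma$, and let $\alpha\le\sigma^2$ be a growth constant. For either functional and every $n\ge1$, Algorithm 1 with $R=\infty$ satisfies*

$$\mathbb E\operatorname{dist}(\hat\lambda,\Lambda)^2\le C_d\Big(\frac{\sigma^2}{\epsilon}\Big)^{k_d}\frac{m^2\sigma^4}{\alpha^2\,n},$$

*where $C_d$ and $k_d$ depend only on $d$.*

The conditions $\sigma^2\ge\epsilon$ and $\alpha\le\sigma^2$ can always be met by enlarging $\sigma$. Thus $\mathbb E|\hat\lambda-\lambda_*|^2=O(1/n)$ for every collection of measures to which (1) applies. The theorem also allows $\mu$ to be non-critical. In that case $\Lambda$ is the population version of the features that MMA use for classification.

For barycenters, the tail assumption can be reduced to finitely many moments.

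**Theorem 3.2.** *Let $q>d+2$ and $\mu,\nu_1,\dots,\nu_m\in\mathcal M_{q,\sigma}$. Let $\mu$ be a barycenter for $F^\epsilon_{\lambda_*,\mathcal V}$ or $S^\epsilon_{\lambda_*,\mathcal V}$, and suppose that $\Lambda=\{\lambda_*\}$ with growth constant $\alpha$. There is $R_0=R_0(q,\sigma,\epsilon,m,\alpha)$ such that, for every $R\in[R_0,\infty)$ and $n\ge1$, Algorithm 1 satisfies*

$$\mathbb E|\hat\lambda-\lambda_*|^2\le\frac Cn,\qquad C=C(d,q,\sigma,\epsilon,m,\alpha,R).$$

No lower bound on the entries of $\lambda_*$ is needed.

We outline the argument. The entries of $\hat A$ are controlled by weighted $L^1$ errors of the maps, so an $L^2$ rate is unnecessary. We view the difference between the empirical plan and the sampled population density as an electrical current. Most sample points have nearly the same voltage, and the current through a distant region is governed by the marginal errors at the few remaining points. These contributions are summable over dyadic scales, which avoids logarithmic losses. With heavy tails, (2) supplies the decay that the marginals lack.

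The conditional bound (1) can also be improved without changing its algorithm.

**Proposition 3.3.** *Under the hypotheses of (1), let $\alpha$ be a growth constant. Form the quadratic program as in MMA, by averaging over $n$ points from $\mu$ that are independent of the map estimates. Then, for an absolute constant $C$,*

$$\mathbb E|\hat\lambda-\lambda_*|^2\le\frac{32m\,\theta(n)}{\alpha}+\frac{Cm^2d^2\sigma^4}{\alpha^2n}.$$

## 4 LOWER BOUNDS FOR THE ANALYSIS PROBLEM

Take $m=2$. Below, the *minimax risk* is $\inf_{\tilde\lambda}\sup\mathbb E|\tilde\lambda-\lambda_*|^2$. The supremum runs over the stated triples $(\mu,\nu_1,\nu_2)$ having $\Lambda=\{\lambda_*\}$ and growth constant $\alpha$. The estimator sees $n$ samples from each reference and may know $\mu$ exactly.

**Theorem 4.1.**

*(a) For either functional and $\alpha\le c_d\sigma^2$, the minimax risk over barycenters and references in $\mathcal E_\sigma$ is at least $c_d\min\{1,\sigma^2/(\alpha n)\}$. Here $c_d>0$ depends only on $d$.*

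*(b) There are absolute constants $c,C>0$ such that, if $\alpha\le c\sigma^2$ and $\sigma^2/\epsilon\ge C\log(2n)$, the minimax risk over critical points of $F$ and references in $\mathcal E_\sigma$ is at least $c\min\{1,\sigma^4/(\alpha^2n)\}$.*

*(c) Let $d\ge3$ and $q>2$. There are $\sigma,\alpha,c>0$, depending only on $q$ and $\epsilon$, such that for large $n$ the minimax risk over critical points of $F$ and references in $\mathcal M_{q,\sigma}$ is at least $c\,n^{-1+1/q}(\log n)^{-q-2}$.*

By (a), both upper bounds are optimal in $n$. By (b), the power $\alpha^{-2}$ in Theorem 3.1 cannot be reduced while the constant remains polynomial in $\sigma^2/\epsilon$. By (c), the tail condition in Theorem 3.1 cannot be replaced by a bound on any single moment.

## 5 CONCLUSIONS AND OPEN PROBLEMS

Regularized barycentric coefficients can be recovered at the minimax rate $n^{-1}$ for all subexponential measures, and for barycenters with moments of order greater than $d+2$. We do not know (a) whether the threshold $d+2$ is sharp, (b) the optimal dependence on $m$ and $\epsilon$, or (c) how to choose the trimming level from the data at no cost in the rate.

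---

## A BACKGROUND

Dividing all coordinates by $\sqrt\epsilon$ replaces $(\epsilon,\sigma,\alpha,R)$ by $(1,\sigma/\sqrt\epsilon,\alpha/\epsilon,R/\sqrt\epsilon)$ and leaves the coefficients unchanged. **We take $\epsilon=1$ from now on**, and write $OT$ for $OT^1$.

### A.1 Background on Entropic Plans

We use the following facts for $\mu,\nu\in\mathcal P_2$ (Nutz, 2021, Section 4). The plan has density
$$p(x,y)=e^{f(x)+g(y)-|x-y|^2/2}$$
with respect to $\mu\otimes\nu$, and any coupling with a density of this form is the plan. The potentials $f,g$ are integrable and unique up to opposite additive constants. We normalize them by $\int f\,d\mu=\int g\,d\nu=\frac12OT(\mu,\nu)$. They attain the maximum in

$$OT(\mu,\nu)=\max_{f'\in L^1(\mu),\,g'\in L^1(\nu)}\int f'd\mu+\int g'd\nu+1-\iint e^{f'(x)+g'(y)-|x-y|^2/2}d\mu\,d\nu.\tag{3}$$

We extend $f$ to a function $\mathbb R^d\to[-\infty,\infty)$ by $e^{-f(x)}=\int e^{g(y)-|x-y|^2/2}d\nu(y)$. The form of $p$ gives

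$$p(x,y)\,p(x',y')=e^{\langle x-x',\,y-y'\rangle}p(x,y')\,p(x',y).\tag{4}$$

The cost $OT$ is continuous in the Wasserstein-2 distance (Eckstein and Nutz, 2022, Theorem 3.7). Finally, let $\mu_t=(1-t)\mu+t\rho$ with $\rho\in\mathcal P_2$, and let $(f_t,g_t)$ be the normalized potentials of $(\mu_t,\nu)$. Then $g_t\to g$ in $\nu$-probability as $t\downarrow0$. This is Proposition B.14 of MMA, deduced there from Nutz and Wiesel (2023).

### A.2 Background on Growth Constants

**Lemma A.1.** *A growth constant exists. If $\ker A$ is spanned by $\lambda_*\in\Delta^m$, then $\alpha_2/m$ is a growth constant.*

*Proof.* Fix $\lambda'\in\Lambda$. First-order optimality gives $\lambda^\top A\lambda-\lambda'^\top A\lambda'\ge|A^{1/2}(\lambda-\lambda')|^2$ on $\Delta^m$. Hence $\Lambda$ is the polytope $\{\lambda\in\Delta^m:A^{1/2}(\lambda-\lambda')=0\}$. Hoffman's (1952) error bound for linear systems gives $\operatorname{dist}(\lambda,\Lambda)\le C|A^{1/2}(\lambda-\lambda')|$ on $\Delta^m$, which proves existence.

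For the second claim, $h=\lambda-\lambda_*$ has zero sum, so $\langle h,\lambda_*\rangle^2\le|h|^2(|\lambda_*|^2-1/m)$. The component of $h$ orthogonal to $\lambda_*$ therefore has squared norm at least $|h|^2/m$. ∎

## B PROOF OF THEOREM 2.1

Indices with $\lambda_j=0$ may be discarded. Let $f_j,g_j$ be the normalized potentials of $(\mu,\nu_j)$, and put $f_0=0$ for $F$. The product coupling shows that $0\le\int f_jd\mu\le\sigma^2$.

**The self-potential.** For $S$, symmetry gives $g_0=f_0$. Write $e^{-|x-y|^2/2}=\int\kappa(x-u)\kappa(y-u)\,du$, where $\kappa$ is a Gaussian function with $\|\kappa\|_{L^2}=1$. Since $\pi_0$ has mass one, $w=\kappa*(e^{f_0}\mu)$ has $\|w\|_{L^2}=1$. Hence
$$e^{-f_0(x)}=\int\kappa(x-u)w(u)\,du\le1 .$$
So $f_0$ is finite and nonnegative everywhere.

**One-sided derivatives.** Fix $x\in\mathbb R^d$ and let $\mu_t=(1-t)\mu+t\delta_x$. For a reference $\nu$, insert the potentials $(f_t,g_t)$ of $(\mu_t,\nu)$ into (3) for $(\mu,\nu)$. The double integral equals one, so

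$$\frac{OT(\mu_t,\nu)-OT(\mu,\nu)}t\le f_t(x)-\int f_t\,d\mu=\frac{f_t(x)-\frac12OT(\mu_t,\nu)}{1-t}.$$

Since $g_t\to g$ in probability, Fatou's lemma gives $\limsup_{t\downarrow0}f_t(x)\le f(x)$. The upper limit of the left side is therefore at most $f(x)-\int f\,d\mu$.

For $S$, insert $(f_0,f_0)$ into (3) for $(\mu_t,\mu_t)$. The double integral equals $1+t^2(e^{2f_0(x)}-1)$, so
$$\tfrac12OT(\mu_t,\mu_t)-\tfrac12OT(\mu,\mu)\ge t\Big(f_0(x)-\int f_0\,d\mu\Big)-O(t^2).$$

Minimality of $\mu$ now implies that $\psi=\sum_{j\ge1}\lambda_jf_j-f_0$ satisfies $\psi(x)\ge\int\psi\,d\mu$ for every $x$. Thus each $f_j$ is finite everywhere, and $\psi$ attains its minimum at $\mu$-a.e. point.

Put $\varphi_j=\frac12|\cdot|^2-f_j$. This is the logarithm of an everywhere finite Laplace transform, or equals $\frac12|\cdot|^2$ when $j=0$ for $F$. It is therefore smooth and convex, with gradient $T_j$. The equation $\nabla\psi=0$, valid $\mu$-a.e., is the critical point condition.

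**Conditional tails.** Jensen's inequality in the formula extending $f_j$ gives $\varphi_j(x)\ge-\sigma|x|-\sigma^2/2$. Since $f_0\ge0$ and $\psi\ge-\sigma^2$, we also have
$$\varphi_0(x)\le\tfrac12|x|^2,\qquad\sum_{j\ge1}\lambda_j\varphi_j(x)\le\tfrac12|x|^2+\sigma^2 .$$
It follows that $\lambda_j|\varphi_j(x)|\le C(1+|x|^2)$ for all $j$. By convexity,

$$\log\int e^{\lambda_j\langle z,y\rangle}\pi_j(dy|x)=\varphi_j(x+\lambda_jz)-\varphi_j(x)\le\lambda_j\big(\varphi_j(x+z)-\varphi_j(x)\big)\le C'(1+|x|^2+|z|^2).$$

Exponentiate and average over $z\sim\mathcal N(0,2cI)$ with $c=1/(8C')$. This gives (2). ∎

## C COMPARISON OF EMPIRICAL AND POPULATION PLANS

Fix one pair $(\mu,\nu)$, with plan $\pi$ and density $p$, and independent samples $(X_i)$ and $(Y_k)$ of size $n$. Let $P$ be the empirical plan, and put
$$Q_{ik}=p(X_i,Y_k)/n^2,\qquad\Phi=P-Q .$$
For a set $\mathcal R$ of entries, $P(\mathcal R)$ and $Q(\mathcal R)$ denote sums over $\mathcal R$, and $|\Phi|(\mathcal R)$ denotes the sum of absolute values.

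### C.1 Deterministic Estimates

Both $P$ and $Q$ are row and column scalings of the matrix $e^{\langle X_i,Y_k\rangle}$. Hence, for some positive $U_i$ and $W_k$,

$$P_{ik}=Q_{ik}\,U_i/W_k.\tag{5}$$

Call the $n$ rows and $n$ columns *nodes*, and call $U_i$ or $W_k$ the *level* of the node. Let $\eta_v$ be the sum of $Q$ along node $v$, minus $1/n$. For a set $S$ of nodes put $D(S)=\sum_{v\in S}|\eta_v|$, and let $D$ be this sum over all nodes.

The entry $\Phi_{ik}$ has the sign of $U_i-W_k$, and the sum of $\Phi$ along $v$ is $-\eta_v$. So for every nondecreasing function $\zeta$,

$$\sum_{i,k}|\Phi_{ik}|\,|\zeta(U_i)-\zeta(W_k)|=\sum_{i,k}\Phi_{ik}\big(\zeta(U_i)-\zeta(W_k)\big)\le\sum_{v}|\eta_v|\,|\zeta(\text{level of }v)|.\tag{6}$$

**Lemma C.1.** *Let $0<t_-\le t_+$ and $\tau=t_+/t_--1$. Let $S$ be the set of nodes with level outside $[t_-,t_+]$, and let $\mathcal R$ be a set of entries.*

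*(a) If $\rho\ge1$ and $(X_i,Y_k)\in B_\rho^2$ on $\mathcal R$, then $|\Phi|(\mathcal R)\le\tau P(\mathcal R)+C_d\rho^{2d}D(S)$. In particular, $|\Phi|(\mathcal R)\le C_d\rho^{2d}D$.*

*(b) If every row $i$ meeting $\mathcal R$ satisfies $\sum_{k\notin S}P_{ik}\ge c/n$, then $|\Phi|(\mathcal R)\le\tau Q(\mathcal R)+(3+2/c)D(S)$.*

*Proof.* If neither $i$ nor $k$ is in $S$, then (5) gives $|\Phi_{ik}|\le\tau\min(P_{ik},Q_{ik})$. This accounts for the first term in each bound. Put
$$\zeta_0=\mathbf 1_{(t_+,\infty)}-\mathbf 1_{(0,t_-)},\qquad s_i=\sum_k|\Phi_{ik}|\,|\zeta_0(U_i)-\zeta_0(W_k)| .$$
By (6), $\sum_is_i\le D(S)$. In particular, the entries with exactly one node in $S$ contribute at most $D(S)$.

(a) Partition $B_\rho$ into $O_d(\rho^d)$ sets of diameter at most one. Let $I$ be the rows of $S$ whose points lie in one such set, and $J$ the columns of $S$ whose points lie in one such set. It suffices to show that $|\Phi|(I\times J)\le8e^2D(S)$.

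We have $\Phi_{ik}=(Q_{ik}/W_k)(U_i-W_k)$. By (4), there are $K>0$ and probability vectors $\omega,\omega'$ such that $Q_{ik}/W_k$ is within a factor $e$ of $K\omega_i\omega'_k$ on $I\times J$. Let $t$ be an $\omega$-median of $(U_i)_{i\in I}$, chosen among these values. Define $t'$ in the same way from $\omega'$ and $(W_k)_{k\in J}$.

Since $t\notin[t_-,t_+]$, the function $\zeta=\operatorname{sgn}(\cdot-t)-\operatorname{sgn}(t_+-t)$ vanishes on $[t_-,t_+]$, and $|\zeta|\le2$. Suppose $W_k\ne t$. The rows for which $t$ lies weakly between $U_i$ and $W_k$ have $\omega$-mass at least $1/2$. For these rows, $|U_i-W_k|\ge|W_k-t|$ and $|\zeta(U_i)-\zeta(W_k)|\ge1$. Thus (6), and the symmetric argument for $t'$, give
$$K\sum_k\omega_k'|W_k-t|\le4eD(S),\qquad K\sum_i\omega_i|U_i-t'|\le4eD(S).$$
A median minimizes the mean absolute deviation, so the second bound also holds with $t$ in place of $t'$. Using $|U_i-W_k|\le|U_i-t|+|W_k-t|$ gives the claim. The last assertion of (a) is the case $t_-=t_+$.

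(b) Let $i$ be a row meeting $\mathcal R$ with $U_i>t_+$. Since $\Phi_{ik}=P_{ik}(1-W_k/U_i)$, the columns outside $S$ show that $s_i\ge(c/n)(1-t_+/U_i)$. The positive entries of the row with $W_k\le t_+$ sum to at most $s_i$. Those with $W_k>t_+$ sum to at most $(1-t_+/U_i)/n\le s_i/c$. The whole row sums to $-\eta_i$, so
$$\sum_k|\Phi_{ik}|\le2(1+1/c)s_i+|\eta_i|.$$
If $U_i<t_-$, the same argument applies to the negative entries, with $t_-/U_i-1$ in place of $1-t_+/U_i$. If $i\notin S$, the entries with $k\in S$ contribute $s_i$. Summing over rows proves (b). ∎

**Lemma C.2.** *Let $\delta>0$, and let $I$ and $J$ be sets of at least $2\delta n$ rows and columns, respectively. Suppose that $P_{ik},Q_{ik}\ge c/n^2$ on $I\times J$. Then there is an interval $[t_-,t_+]$ with*
$$t_+/t_-\le\big(1+D/(c\delta^2)\big)^2$$
*that contains the levels of all but $4\delta n$ nodes of $I\cup J$.*

*Proof.* Let $\ell=\lceil\delta n\rceil$. Let $U^-\le U^+$ be the $\ell$-th smallest and $\ell$-th largest levels in $I$, and define $W^-\le W^+$ from $J$ in the same way.

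If $U^+>W^-$, at least $\ell^2$ entries of $I\times J$ have $U_i\ge U^+$ and $W_k\le W^-$. Each of them satisfies $\Phi_{ik}\ge(c/n^2)(U^+/W^--1)$. Applying (6) with $\zeta=\mathbf 1_{[U^+,\infty)}$ gives
$$U^+/W^-\le1+D/(c\delta^2),$$
and this is trivial when $U^+\le W^-$. Using $-\Phi_{ik}=P_{ik}(W_k/U_i-1)$ gives the same bound for $W^+/U^-$.

Both $U^+/U^-$ and $W^+/W^-$ are at most the product of these two ratios. Take $t_-=\min(U^-,W^-)$ and $t_+=\max(U^+,W^+)$. At most $4(\ell-1)$ nodes of $I\cup J$ are excluded. ∎

### C.2 Sampling Estimates

Now suppose $\mu,\nu\in\mathcal M_{q,\sigma}$ with $q>d+2$ and $\sigma\ge1$. The symbol $\lesssim$ hides a factor $C\sigma^k$, where $C$ and $k$ depend only on $d,q$. *Dyadic* numbers are $1,2,4,\dots$. Put
$$b=\frac{q-d}2>1,\qquad r_n=\text{the largest dyadic number not exceeding }n^{1/(q+d)}.$$

Because the loss is bounded, very rare contributions can be handled by first moments. For a random variable $Z$, define
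$$\|Z\|_*=\inf\big\{\sqrt n\,\|Z'\|_{L^2}+n\|Z''\|_{L^1}:\ |Z|\le Z'+Z'',\ \ Z',Z''\ge0\big\}.$$
This quantity is monotone in $|Z|$, homogeneous and subadditive. Since $\min(1,(u+v)^2)\le2u^2+2v$ for $u,v\ge0$,

$$\mathbb P(|Z|\ge t)\le\mathbb E\min(1,Z^2/t^2)\le\frac2n\Big(\frac{\|Z\|_*^2}{t^2}+\frac{\|Z\|_*}t\Big).\tag{7}$$

**Lemma C.3.** *Let $\rho\ge1$, let $K,K'\subset B_\rho$ be Borel sets, and put $\chi(x)=\mathbf 1_K(x)\int_{K'}p(x,y)^2d\nu(y)$. Then*
$$\int\chi\,d\mu\le C_d\rho^d,\qquad\Big(\int\sqrt\chi\,d\mu\Big)^2\le C_d\rho^d\,\pi(K\times K').$$

*Proof.* Partition $K\times K'$ into $N=O_d(\rho^d)$ sets $\Pi_l$, on each of which the midpoint $(x+y)/2$ varies by at most one. For two points of $\Pi_l$,
$$\langle x-x',y-y'\rangle\le\tfrac14|x-x'+y-y'|^2\le1 .$$
Integrating (4) over $(x',y')\in\Pi_l$ against $\mu\otimes\nu$ gives $p(x,y)\pi(\Pi_l)\le e\,\pi(K'|x)$ a.e. on $\Pi_l$. Omitting null parts, we obtain
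$$\chi(x)\le e\,\mathbf 1_K(x)\,\pi(K'|x)\,w(x),\qquad w(x)=\sum_l\frac{\pi(\{y:(x,y)\in\Pi_l\}\,|\,x)}{\pi(\Pi_l)} .$$
Since $\int w\,d\mu\le N$, the first bound follows at once, and the second follows by Cauchy–Schwarz. ∎

For a scalar or vector function $h(x,y)$, put
$$\xi_i(h)=\frac1n\sum_k(hp)(X_i,Y_k)-\int(hp)(X_i,y)\,d\nu(y).$$
For a sequence $v$ of length $n$, write $\|v\|_s=(\frac1n\sum_i|v_i|^s)^{1/s}$. With this notation,

$$\eta_i=\xi_i(1)/n,\qquad\hat T(X_i)-T(X_i)=n\sum_k\Phi_{ik}Y_k+\xi_i(y).\tag{8}$$

**Lemma C.4.** *Let $|h|\le1$, and let $r\le r_n$ be dyadic.*

*(a) If $h$ vanishes outside $B_r^2$, then $\big\|\,\|\xi(h)\|_2\big\|_*\lesssim r^{d/2}$.*

*(b) If $h$ vanishes on $B_r^2$, then $\big\|\,\|\xi(h)\|_1\big\|_*\lesssim r^{-b}$. Without this condition, $\big\|\,\|\xi(h)\|_1\big\|_*\lesssim1$. In particular, $\|D\|_*\lesssim1$.*

*(c) If $H\ge0$ and $\int H^{2q}d\pi\le C_0$, then $\sum_{i,k}Q_{ik}H(X_i,Y_k)\le\int H\,d\pi+1$ outside an event of probability at most $C(d,q,\sigma,C_0)/n$.*

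*Proof.* Suppose first that $h$ is supported on a rectangle $K\times K'$ as in Lemma C.3. Conditionally on the $X$ sample, $|\xi_i(h)|^2$ has mean at most $\chi(X_i)/n$. This proves (a). By Minkowski's inequality, applied conditionally, it also gives
$$n\,\mathbb E\|\xi(h)\|_1^2\le\mathbb E\Big(\frac1n\sum_i\sqrt{\chi(X_i)}\Big)^2\lesssim\rho^d\,\pi(K\times K')+\frac{\rho^d}n .$$

For (b), decompose $h$ over the shells $B_{2\rho}^2\setminus B_\rho^2$ with $r\le\rho<r_n^2$ dyadic, and the complement of $B^2_{r_n^2}$. Each shell is a union of two rectangles of $\pi$-mass at most $(\sigma/\rho)^q$. Since $n\asymp r_n^{q+d}$, the shells contribute
$$\lesssim\sum_\rho\big(\rho^{-b}+\rho^{d/2}n^{-1/2}\big)\lesssim r^{-b}+r_n^dn^{-1/2}\lesssim r^{-b}$$
to the norm. For the outer piece, $\mathbb E\|\xi\|_1\lesssim r_n^{-2q}$, so its norm is $\lesssim nr_n^{-2q}\lesssim r_n^{-2b}$. For general $h$, split at $r=1$ and use (a). The bound on $D$ follows from (8) and its analogue for columns.

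For (c), let $H'$ equal $H$ on $B^2_{r_n^2}\cap\{H\le r_n^b\}$ and zero elsewhere. The variance formula for two-sample U-statistics and Lemma C.3 give
$$\operatorname{Var}\Big(\sum_{i,k}Q_{ik}H'(X_i,Y_k)\Big)\le\frac2n\int H^2d\pi+\frac{C_d\,r_n^{2b+2d}}{n^2}\le\frac Cn .$$
Moreover, $\int(H-H')d\pi\le2\sigma^qr_n^{b-2q}+C_0r_n^{-b(2q-1)}\le C/n$. Apply Chebyshev's inequality to the sum for $H'$ and Markov's inequality to the sum for $H-H'$. ∎

### C.3 Concentration of the Levels

Let $r_0$ be the dyadic number in $[8\sigma,16\sigma)$.

**Proposition C.5.** *There are an event $E_0$ with $\mathbb P(E_0^c)\lesssim1/n$ and random variables $Z_r\ge0$ with $\|Z_r\|_*\lesssim r^{-b}$ such that the following holds on $E_0$. For every dyadic $r\in[r_0,r_n]$, the empirical plan gives $B_r^2$ mass at least $3/4$. Moreover, there is an interval for which the quantities $\tau=\tau_r$ and $S=S_r$ of Lemma C.1 satisfy*
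$$\tau_r\lesssim e^{9r^2}D,\qquad|S_r|\le n/4,\qquad D(S_r)\le Z_r .$$

*Proof.* For any entropic plan, integrating (4) over $(x',y')\in B_r^2$ gives

$$p(x,y)\ge e^{-4r^2}\pi(B_r|x)\,\pi(B_r|y)\qquad\text{for a.e. }(x,y)\in B_r^2 .\tag{9}$$

Call $x$ *good* if $x\in B_r$ and $\pi(B_r|x)\ge1/2$, and *bad* otherwise. Use the same terms for $y$. Then $p\ge e^{-4r^2}/4$ on good pairs. By Markov's inequality, the bad points of each marginal have mass at most $2(1-\pi(B_r^2))$.

Put $\delta=(\sigma/r)^q\le1/512$. For the population plan, each bad set has mass at most $4\delta$. Let $E_0$ be the event that $D\le1$ and that, for all the radii considered, each sample has at most $8\delta n$ points that are bad for the population plan. There are $O(\log(2n))$ radii, and $\delta n\ge n^{d/(q+d)}$. Chernoff's bound and (7) therefore give $\mathbb P(E_0^c)\lesssim1/n$.

On $E_0$, the empirical plan gives $B_r^2$ mass at least $1-16\delta$. So each sample has at most $32\delta n$ points that are bad for the empirical plan. Let $I$ and $J$ be the rows and columns that are good for both plans. Each set has at least $(1-40\delta)n$ elements. Lemma C.2 applies with $c=e^{-4r^2}/4$ and gives $|S_r|\le84\delta n\le n/4$. Since $D\le1$, it also gives
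$$\tau_r\le48\,e^{8r^2}\delta^{-4}D\lesssim e^{9r^2}D .$$

Finally, let $h=\mathbf 1_{B_r^2}$. By (8) and Cauchy–Schwarz, the rows of $S_r$ contribute at most
$$\sqrt{84\delta}\,\|\xi(h)\|_2+\|\xi(1-h)\|_1$$
to $D(S_r)$. Define $Z_r$ as the sum of this quantity and its analogue for columns. Lemma C.4 gives $\|Z_r\|_*\lesssim r^{-q/2}r^{d/2}+r^{-b}\lesssim r^{-b}$. ∎

## D PROOFS FOR SECTION 3

In the next two lemmas we may assume that $n$ exceeds a constant, since otherwise the event $E$ can be taken to be empty.

### D.1 Proof of Theorem 3.1

Call $v\in[0,\infty)^n$ *admissible* if $\frac1n\sum_ie^{v_i/(2\sigma)}\le3$. Such a sequence satisfies $\max_iv_i\le2\sigma\log(3n)$ and $\|v\|_4\le C\sigma$. In this subsection, $\lesssim$ hides a factor $C_d\sigma^{k_d}$.

**Lemma D.1.** *Let $\mu,\nu\in\mathcal E_\sigma$ with $\sigma\ge1$. There are an event $E$ with $\mathbb P(E^c)\lesssim1/n$ and a random variable $Z$ with $\|Z\|_*\lesssim1$ such that the following holds on $E$. The sequences $|X_i|$, $|T(X_i)|$ and $|\hat T(X_i)|$ are admissible, and*
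$$\frac1n\sum_iv_i\,|\hat T(X_i)-T(X_i)|\le Z\qquad\text{for every admissible }v .$$

*Proof.* Apply Appendix C to the class $\mathcal M_{q,q\sigma}$ with $q=9d+10$, so that $b=4d+5$. Let $E$ be the part of $E_0$ on which $|X_i|$, $|Y_k|$ and $|T(X_i)|$ are admissible. Jensen's and Chebyshev's inequalities give $\mathbb P(E^c)\lesssim1/n$. On $E$, Jensen's inequality shows that $|\hat T(X_i)|$ is admissible too.

We bound the two terms in (8) by quantities that do not depend on $v$.

*The term involving $\Phi$.* Let $\mathcal R_\rho$ be the set of entries for which $\rho$ is the least dyadic number at least $\max(v_i,|X_i|,|Y_k|)$. Only $\rho\le4\sigma\log(3n)$ can occur, and
$$\sum_{i,k}v_i|Y_k|\,|\Phi_{ik}|\le\sum_\rho\rho^2|\Phi|(\mathcal R_\rho).$$
By Lemma C.1(a), the terms with $\rho<72\sigma r_0^2$ sum to $\lesssim D$.

For larger $\rho$, let $r$ be the largest dyadic number with $72\sigma r^2\le\rho$. Then $r\ge r_0$. Also $r^2\le\log(3n)/18$, so $r\le r_n$ once $n$ exceeds a constant depending on $d$. Admissibility gives $P(\mathcal R_\rho)\le9e^{-\rho/(4\sigma)}$. Lemma C.1(a) and Proposition C.5 yield
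$$\rho^2|\Phi|(\mathcal R_\rho)\lesssim\rho^2e^{-\rho/(8\sigma)}D+\rho^{2d+2}Z_r .$$
The right side has $\|\cdot\|_*$-norm $\lesssim\rho^2e^{-\rho/(8\sigma)}+\rho^{-1/2}$. The sum of these bounds over dyadic $\rho$ is $\lesssim1$.

*The term involving $\xi$.* Write $y=\sum_{\rho\le r_n}\rho h_\rho+h_\infty$ with $\rho$ dyadic. Here $h_1$ is $y$ restricted to $B_1^2$, and $h_\rho$ is $y/\rho$ restricted to $B_\rho^2\setminus B_{\rho/2}^2$ for $\rho\ge2$. Use $v_i\le t+v_i^2/t$ with $t=\rho^{d/2+2}$ to get
$$\frac\rho n\sum_iv_i|\xi_i(h_\rho)|\lesssim\rho^{d/2+3}\|\xi(h_\rho)\|_1+\rho^{-d/2-1}\|\xi(h_\rho)\|_2 .$$
By Lemma C.4, the right side has norm $\lesssim\rho^{-1}$, which is summable.

The function $h_\infty$ contributes at most $2\sigma\log(3n)\|\xi(h_\infty)\|_1$. Using moments of order $2(q+d)+1$, the expectation of this quantity is $\lesssim\log(3n)\,r_n^{-2(q+d)}\lesssim1/n$. Let $Z$ be the sum of all these bounds. ∎

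**Proof of Theorem 3.1.** Apply Lemma D.1 to each pair $(\mu,\nu_j)$, obtaining $Z^{(j)}$. For $F$ put $Z^{(0)}=0$. The intersection $E$ of the events has $\mathbb P(E^c)\lesssim m/n$.

Let $\tilde A_{jl}=\frac1n\sum_i\langle\Psi_j(X_i),\Psi_l(X_i)\rangle$. On $E$, each of $|\Psi_j(X_i)|$ and $|\hat\Psi_j(X_i)|$ is bounded by a sum of two admissible sequences. The identity
$$\langle\hat\Psi_j,\hat\Psi_l\rangle-\langle\Psi_j,\Psi_l\rangle=\langle\hat\Psi_j-\Psi_j,\hat\Psi_l\rangle+\langle\Psi_j,\hat\Psi_l-\Psi_l\rangle$$
therefore gives $|\hat A_{jl}-\tilde A_{jl}|\le2Z^{(j)}+2Z^{(l)}+4Z^{(0)}$. Moreover, $\tilde A_{jl}$ has mean $A_{jl}$ and variance $\lesssim1/n$. Hence $\|\mathbf 1_E(\hat A_{jl}-A_{jl})\|_*\lesssim1$.

Let $\lambda'$ be the point of $\Lambda$ nearest to $\hat\lambda$, and put $h=\hat\lambda-\lambda'$. Since $\hat\lambda^\top\hat A\hat\lambda\le\lambda'^\top\hat A\lambda'$,
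$$\alpha|h|^2\le\hat\lambda^\top A\hat\lambda-\lambda'^\top A\lambda'\le h^\top(A-\hat A)(\hat\lambda+\lambda')\le2|h|\,\|\hat A-A\|_{\mathrm F},$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. As $|h|^2\le2$, we obtain
$$|h|^2\le4\sum_{j,l}\min\big(1,(\hat A_{jl}-A_{jl})^2/\alpha^2\big).$$
By (7) and $\alpha\le\sigma^2$,
$$\mathbb E|h|^2\lesssim\frac{m^2}n\Big(\frac1{\alpha^2}+\frac1\alpha\Big)+\frac mn\lesssim\frac{m^2}{\alpha^2n}.$$
Undoing the scaling proves the theorem. ∎

### D.2 Proof of Theorem 3.2

Enlarge $\sigma$ if necessary so that $\sigma\ge1$. For one pair $(\mu,\nu)$ in $\mathcal M_{q,\sigma}$, the values $|y|>\rho$ contribute at most
$$L_\rho=\frac1n\sum_k|Y_k|\mathbf 1_{|Y_k|>\rho}+\frac1n\sum_i\int_{|y|>\rho}|y|\,\pi(dy|X_i)$$
to $\frac1n\sum_i|\hat T(X_i)-T(X_i)|$. We have

$$\mathbb EL_\rho\le2\sigma^q\rho^{1-q},\qquad\operatorname{Var}L_\rho\le2\sigma^2/n.\tag{10}$$

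**Lemma D.2.** *Let $\mu,\nu\in\mathcal M_{q,\sigma}$ with $q>d+2$. Let $R\ge16\sigma$ and $\vartheta\in(0,1]$, and suppose that $\int_{|x|\le R}e^{c_0\vartheta^2|y|^2}d\pi\le C_0$ for some $c_0>0$. Put*
$$G'=\Big\{i:|X_i|\le R,\ \ n\sum_kP_{ik}|Y_k|\le R\Big\}.$$
*There is an event $E$ with $\mathbb P(E^c)\lesssim1/n$ such that*
$$\Big\|\mathbf 1_E\,\frac\vartheta n\sum_{i\in G'}|\hat T(X_i)-T(X_i)|\Big\|_*\lesssim1 .$$
*Here the implied constants depend on $d,q,\sigma,R,c_0,C_0$, but not on $\vartheta$.*

*Proof.* We may assume $r_n\ge r_0$. Let $E$ be the part of $E_0$ on which the conclusion of Lemma C.4(c) holds for
$$H=\mathbf 1_{|x|\le R}\,e^{c_0\vartheta^2|y|^2/(2q)} .$$

Classify $y$ by the least dyadic number $s\ge\vartheta|y|$. The classes with $s>r_n$ contribute at most $L_{r_n}$ in total. Since $(q-1)/(q+d)>1/2$, (10) gives $\|L_{r_n}\|_*\lesssim1$.

For $s\le r_n$, let $J_s$ be the set of columns in class $s$, and let $h_s$ be $\vartheta y/s$ restricted to that class. As in (8), the class contributes at most
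$$s\|\xi(h_s)\|_1+s|\Phi|(G'\times J_s).$$
For $s\ge2$, the function $h_s$ vanishes on $B_{s/2}^2$. So for every $s$, Lemma C.4(b) shows that the first term has norm $\lesssim s^{1-b}$.

For the second term, fix a power $\kappa\le1$ of $1/2$ with $9\kappa^2\le c_0/(16q)$, and put $r=\max(r_0,\kappa s)$. We check the hypothesis of Lemma C.1(b) for $S_r$. By Markov's inequality, a row $i\in G'$ sends at least half of its mass to $B_{2R}$. Apply (9) to the empirical plan with radius $2R$. For $|Y_k|\le2R$, this gives
$$P_{ik}\ge\frac{e^{-16R^2}}{2n}\sum_{i':\,|X_{i'}|\le2R}P_{i'k}.$$
On $E_0$, the empirical plan gives $B_{2R}^2$ mass at least $3/4$, and the columns of $S_r$ carry mass at most $1/4$. Summing over $k\notin S_r$ with $|Y_k|\le2R$, we obtain
$$\sum_{k\notin S_r}P_{ik}\ge\frac{e^{-16R^2}}{4n}.$$

By the choice of $H$, we have $Q(G'\times J_s)\lesssim e^{-c_0s^2/(8q)}$ on $E$. Lemma C.1(b) and Proposition C.5 now give
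$$s|\Phi|(G'\times J_s)\lesssim s\,e^{-c_0s^2/(16q)}D+sZ_r .$$
The right side also has norm $\lesssim s^{1-b}$. Since $b>1$, the sum over dyadic $s$ converges. ∎

**Proof of Theorem 3.2.** Constants may depend on the parameters listed in the theorem. Call an event *likely* if its complement has probability at most $C/n$.

*Step 1: it is likely that $\hat A\succeq A-\frac\alpha2I$.* Put $\gamma=\alpha/(8m)$. Jensen's inequality gives $\|T_j\|_{L^q(\mu)}\le\sigma$. By Hölder's and Markov's inequalities, there is $R'=R'(q,\sigma,m,\alpha)$ such that the set $K=\{x:\max_{0\le j\le m}|T_j(x)|\le R'\}$ satisfies
$$\int_{K^c}|\Psi_j||\Psi_l|\,d\mu\le\gamma\qquad\text{for all }j,l .$$
Set $R_0=\max\{R',\,16\sigma,\,8(m+2)\sigma R'^2/\gamma\}$.

Define $A'$ like $\hat A$, but keep only those $i\in G$ with $X_i\in K$. Then $\hat A\succeq A'$. We pass from $A'_{jl}$ to $A_{jl}$ in four steps, each of which is likely to cost at most $\gamma$.

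1. Replace $\hat\Psi$ by $\Psi$. This costs at most $8R\max_j\frac1n\sum_{i\in G}|\hat T_j(X_i)-T_j(X_i)|$. For each pair $(\mu,\nu_j)$ and each $\rho\ge R$, Lemma C.1(a) bounds the average by
$$C_d\rho^{2d+1}D+\|\xi(y\mathbf 1_{|y|\le\rho})\|_1+L_\rho .$$
Fix $\rho$ sufficiently large. By (10), Lemma C.4(b) and (7), this is likely to be below $\gamma/(8R)$.
2. Restore the indices $i\notin G$ with $X_i\in K$. By Chebyshev's inequality, it is likely that every sample has mean norm at most $2\sigma$. Markov's inequality then bounds the fraction of indices outside $G$ by $2(m+2)\sigma/R$. The cost is at most $4R'^2$ times this fraction, which is at most $\gamma$.
3. Replace the empirical mean of the bounded function $\mathbf 1_K\langle\Psi_j,\Psi_l\rangle$ by its expectation. Chebyshev's inequality applies.
4. Remove the factor $\mathbf 1_K$. This costs at most $\gamma$ by the choice of $R'$.

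So it is likely that every entry of $A'-A$ is at most $\alpha/(2m)$ in absolute value. Its operator norm is then at most $\alpha/2$, which proves the claim.

*Step 2: the residual at $\lambda_*$.* Put $\lambda_{*,0}=1$. By Theorem 2.1, $\mu$ is a critical point, so almost surely
$$Z:=\frac1n\sum_{i\in G}\Big|\sum_{j=1}^m\lambda_{*,j}\hat\Psi_j(X_i)\Big|\le\sum_{j=0}^m\frac{\lambda_{*,j}}n\sum_{i\in G}|\hat T_j(X_i)-T_j(X_i)| .$$
By (2), Lemma D.2 applies to each nonzero term with $\vartheta=\lambda_{*,j}$, and its set $G'$ contains $G$. Hence $\|\mathbf 1_EZ\|_*\le C$ for a likely event $E$. We may assume that the conclusion of Step 1 also holds on $E$.

Put $h=\hat\lambda-\lambda_*$. Since $A\lambda_*=0$, we have $h^\top Ah\ge\alpha|h|^2$. Optimality of $\hat\lambda$ gives $h^\top\hat A\hat\lambda\le0$. Also $|\hat\Psi_j(X_i)|\le2R$ for $i\in G$. Therefore, on $E$,
$$\frac\alpha2|h|^2\le h^\top\hat Ah\le-h^\top\hat A\lambda_*\le2R\sqrt m\,|h|\,Z .$$
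Thus $|h|\le4R\sqrt m\,Z/\alpha$ on $E$. Since $|h|^2\le2$ always, (7) gives $\mathbb E|h|^2\le C/n$. ∎

### D.3 Proof of Proposition 3.3

Let $\|\cdot\|_2$ be the empirical norm on the held-out points, and let $\tilde A$ be the corresponding Gram matrix of the true fields $\Psi_j$. Put $M=\max_j\|\hat\Psi_j-\Psi_j\|_2$, so that $\mathbb EM^2\le4m\theta(n)$. With $h=\hat\lambda-\lambda_*$, criticality and the optimality of $\hat\lambda$ give
$$(h^\top\tilde Ah)^{1/2}=\Big\|\sum_j\hat\lambda_j\Psi_j\Big\|_2\le M+\Big\|\sum_j\hat\lambda_j\hat\Psi_j\Big\|_2\le M+\Big\|\sum_j\lambda_{*,j}\hat\Psi_j\Big\|_2\le2M .$$
If $\|\tilde A-A\|_{\mathrm F}\le\alpha/2$, it follows that $|h|^2\le8M^2/\alpha$.

Jensen's inequality gives $\int|\Psi_j|^4d\mu\le Cd^2\sigma^4$. By Chebyshev's inequality, the complementary event therefore has probability at most $Cm^2d^2\sigma^4/(\alpha^2n)$. On that event we use $|h|^2\le2$. ∎

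## E PROOF OF THEOREM 4.1

We use the two-point method (Tsybakov, 2009, Theorem 2.2). Suppose that two instances have coefficients at distance $\rho$, and that the laws of their data have relative entropy at most $K$. Then the minimax risk is at least $e^{-K}\rho^2/16$. In each construction below, $\mu$ is the same in both instances.

**Proof of (a).** Let $\gamma=\mathcal N(0,s^2I)$, where $s$ is a small absolute multiple of $\sigma/\sqrt d$. Let $\mu$ be a barycenter of the single reference $\gamma$. For $F$, one exists by Proposition 2.1 of MMA. For $S$, take $\mu=\gamma$. This is a minimizer because the Sinkhorn divergence is nonnegative for compactly supported measures (Feydy et al., 2019, Theorem 1), and hence on $\mathcal P_2$ by continuity.

The cost $OT$ equals the cost between the centered measures plus half the squared distance between their means. Consequently $\mu$ is centered. It is also a barycenter of the translates $\nu_j=\mathcal N(a_j,s^2I)$ whenever $\sum_j\lambda_ja_j=0$. By Theorem 2.1, the map from $\mu$ to $\gamma$ is $T_0$, so $\Psi_j=a_j$.

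Put $a=\sqrt{\alpha/2}$, which is at most $s$ if $c_d$ is small. Take
$$a_1=(t-a)e_1,\qquad a_2=(t+a)e_1,\qquad t\in\{0,\ \min(a,s/\sqrt n)\}.$$
All the measures lie in $\mathcal E_\sigma$. We have $\lambda_{*,1}=\frac12+\frac t{2a}$ and $\lambda^\top A\lambda=\alpha|\lambda-\lambda_*|^2$. The relative entropy between the two data laws is at most one, and (a) follows. ∎

The remaining parts use two distant clusters.

**Lemma E.1.** *Let $L$ be sufficiently large. Let $|\theta|\le L$, $\beta_-\ge0$ and $\beta_+=e^\theta\beta_-$, with $\beta_\pm\le L^{-2}$. There are probability measures $a^\pm$ on $\{0,\pm(L-1),\pm(L+1)\}$, with means $\pm L$, such that*
$$a^+(y)=e^{2Ly+\theta}a^-(y),\qquad a^\pm(0)=\beta_\pm .$$
*The measure $a^\pm$ has mass $\frac12+O(L\beta_\pm+e^{-L^2})$ at each neighbor of $\pm L$, and mass $O(e^{-L^2})$ at each neighbor of $\mp L$.*

*Proof.* Take as unknowns the masses of $a^-$ at the two neighbors of $-L$ and the masses of $a^+$ at the two neighbors of $L$. The required relation determines the other four masses away from $0$. Each is one of the unknowns multiplied by a positive factor at most $e^{-2L^2+3L}$.

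The conditions $\sum_ya^\pm(y)=1$ and $\sum_y(y\mp L)a^\pm(y)=0$ form a linear system with right sides $(1-\beta_\pm,\pm L\beta_\pm)$. Its matrix is within $O(e^{-L^2})$ of the block diagonal matrix with two blocks $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. The system therefore has a solution of the stated form, and this solution is positive for large $L$. ∎

Consider the kernel $K(dy|x)\propto e^{(x+L)y}a^-(dy)$. It equals $a^\pm$ at $x=\pm L$. By Appendix A.1, for any finitely supported $\mu$, the coupling $\mu(dx)K(dy|x)$ is the entropic plan between its marginals.

**Proof of (b).** We work on the first coordinate axis. Let $L=\sigma/4$ and $\beta_\pm=0$, and put
$$\mu=\tfrac{1-w}2(\delta_{-L}+\delta_L)+w\delta_0,\qquad 0<w\le\tfrac12 .$$
For $|\theta|\le2$, let $\nu^\theta$ be the second marginal of $\mu(dx)K(dy|x)$, and let $T^\theta$ be the corresponding map. All these measures lie in $\mathcal E_\sigma$, and $T^\theta(\pm L)=\pm L$.

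Up to factors $1+O(e^{-L^2})$, the masses of $K(\cdot|0)$ are proportional to $e^{\pm L}$ at $-L\pm1$ and to $e^{-\theta}e^{\pm L}$ at $L\mp1$. Hence
$$T^\theta(0)=-(L-\tanh L)\tanh(\theta/2)+O(Le^{-L^2}).$$

Take the references $(\nu^\theta,\nu^{-1})$ with $\theta\in\{1,1+t\}$, where $t=\min(1,1/(w\sqrt n))$. Then $\mu$ is a critical point, with
$$\lambda_{*,1}=\frac{\tanh(1/2)}{\tanh(1/2)+\tanh(\theta/2)}+O(e^{-L^2}),\qquad\lambda^\top A\lambda=\frac w2\big(T^\theta(0)-T^{-1}(0)\big)^2|\lambda-\lambda_*|^2 .$$
So $\alpha$ is a growth constant when $w$ is a sufficiently large absolute multiple of $\alpha/\sigma^2$. The hypothesis on $\alpha$ ensures that $w\le1/2$.

The hypothesis on $\sigma$ makes $e^{-L^2}$ smaller than any prescribed constant multiple of $1/n$. Since $t\ge n^{-1/2}$, the two coefficient vectors are at distance at least $ct$. The measures $\nu^1$ and $\nu^{1+t}$ have the same four atoms, with masses that are bounded below and differ by $O(wt+e^{-L^2})$. Their $\chi^2$-divergence, and hence their relative entropy, is $O(1/n)$. The risk is therefore at least $ct^2$. ∎

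**Proof of (c).** We work in the first three coordinates. Put
$$L=\log n,\qquad w=L^{-q},\qquad\delta=\frac{\sqrt w}{L\sqrt n}.$$
For large $n$, Lemma E.1 applies to each of the two choices
$$\big((1-w)\beta_-,\ w\beta_+\big)=(\delta,2\delta)\quad\text{or}\quad(2\delta,\delta).$$
Let
$$\mu=\tfrac{1-w}2\big(\delta_{(0,1,0)}+\delta_{(0,-1,0)}\big)+w\,\delta_{(2L,0,0)},$$
and let $B>0$ solve $B\tanh B=1$.

Given $x\sim\mu$, draw $Y_1$ and $Y_2$ independently as follows. The variable $Y_1-L$ has law $a^-$ if $x_1=0$ and law $a^+$ if $x_1=2L$. The variable $Y_2$ equals $\pm B$ with probability proportional to $e^{\pm Bx_2}$. The conditional mean of $(Y_1,Y_2)$ is then $(x_1,x_2)$. Define
$$\nu_1=\operatorname{Law}\big(Y_1,\ Y_2,\ Y_2(1+\delta^{-1/q}\mathbf 1_{Y_1=L})\big),\qquad\nu_2=\operatorname{Law}(Y_1,Y_2,-Y_2).$$
In each case the third coordinate is a function of the first two, and $x_3=0$. So both couplings have densities of the form in Appendix A.1, and they are the entropic plans.

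On the support of $\mu$, we find
$$\Psi_1(x)=(1+\delta^{-1/q}\beta_-)\,x_2e_3,\qquad\Psi_2(x)=-x_2e_3 .$$
Thus $\mu$ is a critical point with $\lambda_{*,1}=(2+\delta^{-1/q}\beta_-)^{-1}$, and $\alpha=1$ is a growth constant. The two values of $\lambda_{*,1}$ differ by at least $c\,\delta^{1-1/q}$.

In both instances, symmetry shows that $Y_2$ is uniform on $\{\pm B\}$ and independent of $Y_1$. Also $\mathbb P(Y_1=L)=3\delta$ in both. The other four masses of $Y_1$ are $(1-w)/2+O(L\delta)$ at $\pm1$ and $w/2+O(L\delta)$ at $2L\pm1$. It follows that all $q$-th moments are bounded by a constant depending only on $q$. It also follows that the two versions of each reference have $\chi^2$-divergence $O(L^2\delta^2/w)=O(1/n)$. The risk is therefore at least
$$c\,\delta^{2-2/q}\ge c\,n^{-1+1/q}(\log n)^{-q-2}.\qquad∎$$
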